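# How Far Can Least Squares Approximation Beat the Oracle? Sharp Rates for Linear Regression with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least squares approximation (LSA) of Wang and Leng (2007) turns a full-model estimate and its estimated covariance matrix into a sparse estimator that matches the oracle. We determine how much better it can be when the inputs are ordinary least squares and the sandwich matrix. Our model has $d$ centered, well-conditioned Gaussian predictors, finitely many of them relevant, and independent errors. For error tails of index $\alpha\in(0,2)$ and $\log n\ll d\ll n/\log n$, the error of the LSA refit on the true model is smaller than that of oracle least squares by a factor of exact order $\min(d,n^{\alpha/2})^{1/\alpha-1/2}$. If the predictor covariance is unknown, no function of the same two inputs has a better worst-case rate. In particular, consistent estimation from these inputs is possible for some $d=n^a$, $0<a<1$, if and only if $\alpha>3-\sqrt5$. Oracle least squares needs $\alpha>1$. For errors with six moments and $d/n\to\gamma\in(0,1)$, we find the exact asymptotic variance, which can be an arbitrarily small fraction of the oracle's.

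KEY WORDS: Heavy Tails; LASSO; Least Squares Approximation; Minimax Lower Bound; Oracle Property; Sandwich Covariance

## 1. INTRODUCTION

A variable selection method is usually judged against the oracle, that is, the unpenalized estimator fitted to the true model (Fan and Li, 2001; Zou, 2006). Wang and Leng (2007) showed that two outputs of a full-model fit suffice to match it: the estimate $\tilde\beta$ and a covariance estimate $\hat\Sigma$. Their theory has a fixed dimension and rests on a covariance assumption. Wang, Li, and Leng (2009) extended the accompanying theory of tuning parameter selection to diverging dimensions.

There are signs that the oracle is not a ceiling. With least squares and the sandwich matrix of White (1980) as inputs, LSA is a generalized method of moments estimator in which the irrelevant predictors serve as extra instruments. Such instruments improve efficiency under heteroscedasticity (Cragg, 1983). The closest work to ours is that of Koenker, Machado, Skeels, and Welsh (1994) and Koenker and Machado (1998). They discovered that extra instruments can help even with homoscedastic errors, provided the kurtosis is large, and the later paper named the procedure the Falstaff estimator. Their theory describes a higher-order term in the variance, which leaves the limit distribution unchanged; see also Donald, Imbens, and Newey (2009).

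This leaves two questions. Can the gain change the limit distribution, or even the rate of convergence? If so, what is the most that any method can extract from $(\tilde\beta,\hat\Sigma)$? We know of no earlier answer to either.

We answer both for linear regression with centered Gaussian predictors and independent errors. With infinite-variance errors of tail index $\alpha$ and $\log n\ll d\ll n/\log n$, irrelevant predictors improve the rate until there are about $n^{\alpha/2}$ of them. We obtain the limit law, and we prove that no function of $(\tilde\beta,\hat\Sigma)$ has a better rate uniformly over well-conditioned designs. With Cauchy errors, for example, oracle least squares is inconsistent, while LSA can converge at the rate $n^{-1/4}$. When $d$ is proportional to $n$, the effect is of first order even for errors with six moments.

Section 2 describes the model and the estimator, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Appendix.

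## 2. THE LEAST SQUARES APPROXIMATION

### 2.1. The Model and Notations

We observe
$$y_i=x_i^\top\beta_0+e_i,\qquad i=1,\dots,n.$$
The $x_i$ are independent $N(0,\Lambda)$ vectors in $\mathbb R^d$, and the eigenvalues of $\Lambda$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$. The errors are i.i.d. with a fixed law and are independent of the design matrix $X$. The support of $\beta_0$ is $S=\{1,\dots,s\}$, with $s\ge1$ fixed. The quantities $d$, $\Lambda$, and $\beta_0$ may depend on $n$. We work under one of two conditions.

**Condition H (heavy tails).** $u^\alpha P(|e_1|>u)\to1$ as $u\to\infty$, for some $\alpha\in(0,2)$. Moreover, $d/\log n\to\infty$ and $d\log n/n\to0$.

**Condition P (proportional dimension).** $Ee_1=0$, $Ee_1^2=1$, $Ee_1^6<\infty$, and $d/n\to\gamma\in(0,1)$.

The unit tail constant and the unit variance are only choices of scale.

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms, and $\circ$ for the entrywise product. The relation $A\sim_pB$ means $A/B\to_p1$. The relation $A\asymp_pB$ means that $A/B$ and $B/A$ are both $O_p(1)$.

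### 2.2. The LSA Estimator

Let $\tilde\beta$ be the full-model least squares estimator, with residual vector $\hat e$. Put
$$V=\sum_i\hat e_i^2x_ix_i^\top,\qquad \hat\Sigma=n(X^\top X)^{-1}V(X^\top X)^{-1},\qquad \Omega=n\hat\Sigma^{-1}.$$
The LSA estimator $\hat\beta_\lambda$ minimizes
$$Q(\beta)=\frac{d}{\operatorname{tr}\Omega}(\beta-\tilde\beta)^\top\Omega(\beta-\tilde\beta)+\sum_{j=1}^d\lambda_j|\beta_j|.\tag{2.1}$$
This is the criterion of Wang and Leng (2007) with rescaled tuning parameters. The *LSA refit* $\check\beta$ minimizes the quadratic part over vectors supported on $S$. With $\delta=\tilde\beta-\beta_0$,
$$(\check\beta-\beta_0)_S=\Omega_{SS}^{-1}(\Omega\delta)_S.\tag{2.2}$$
The *oracle* is the least squares estimator based on the columns $X_S$.

The following informal picture is not used in the proofs. The refit minimizes $(y-X\beta)^\top XV^{-1}X^\top(y-X\beta)$. The $i$th diagonal entry of $XV^{-1}X^\top$ is roughly $1/(\hat e_i^2+t)$, for a threshold $t$ at which about $d$ observations are downweighted. Each irrelevant predictor therefore disarms about one outlier. However, the full-model fit also spreads the outliers over all the residuals. This keeps $t$ above the mean of the $e_i^2$, and only about $n^{\alpha/2}$ squared errors exceed that level.

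## 3. THEORETICAL PROPERTIES

### 3.1. The Rate under Heavy Tails

Under Condition H, let $\sigma_n^2=n^{-1}\sum e_i^2$. Then $n^{1-2/\alpha}\sigma_n^2$ converges in law to a strictly positive stable variable $U$ of index $\alpha/2$ (Feller, 1971). Given $e$, the vector $X_S^\top e$ is $N(0,n\sigma_n^2\Lambda_{SS})$. Hence the error of the oracle has exact order $n^{1/\alpha-1}$. Define
$$k=\min(d,n^{\alpha/2}),\qquad r_n=n^{1/\alpha-1}\,k^{1/2-1/\alpha},\qquad C_\alpha=\frac{\pi\alpha/2}{\sin(\pi\alpha/2)}.$$
Let $t>0$ be the unique root of
$$C_\alpha\frac nd\,t^{-\alpha/2}+\frac{\sigma_n^2}{t}=1,\tag{3.1}$$
and let $p\in(0,1)$ be the first term on the left. Finally, set
$$\theta=\frac{\alpha p}{\alpha p+2(1-p)},\qquad \tau^2=\frac{\theta\,d\,t}{n^2}.$$

**Theorem 1.** (*Limit Distribution*) *Under Condition H, $\tau\asymp_pr_n$, and both*
$$\tau^{-1}\Lambda_{SS}^{1/2}(\check\beta-\beta_0)_S\qquad\text{and}\qquad\theta^{-1/2}\Omega_{SS}^{1/2}(\check\beta-\beta_0)_S$$
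*converge in law to $Z\sim N(0,I_s)$. Moreover, $r_n^{-1}\Lambda_{SS}^{1/2}(\check\beta-\beta_0)_S$ converges in law to*

*(a) $C_\alpha^{1/\alpha}Z$, if $d/n^{\alpha/2}\to0$;*

*(b) $(\alpha C_\alpha/2)^{1/2}\,U^{1/2-\alpha/4}Z$, with $U$ independent of $Z$, if $d/n^{\alpha/2}\to\infty$.*

Thus the refit improves on the oracle's rate by the diverging factor $k^{1/\alpha-1/2}$. Once $d\ge n^{\alpha/2}$, its rate is $n^{1/\alpha+\alpha/4-3/2}$.

*Remark 1.* Since $\theta\le1$, the usual normal intervals based on $\Omega_{SS}^{-1}$ are asymptotically valid, although the errors have no variance. They are asymptotically exact in case (a) and conservative in case (b).

### 3.2. Selection Consistency

The refit uses $S$, which must be learned. For $\alpha\le1$ the coordinates of $\tilde\beta$ are inconsistent, so we do not take the adaptive weights from $\tilde\beta$. Instead, first minimize (2.1) with all $\lambda_j=\ell_n$, obtaining $\beta^*$. Then minimize it again with
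$$\lambda_j=\ell_n1\{|\beta_j^*|\le\ell_n^{1/2}\}.\tag{3.2}$$
Reweighting of this kind appears in Zou and Li (2008) and Zhang (2010). Both passes use only $(\tilde\beta,\hat\Sigma)$.

**Theorem 2.** (*Selection Consistency*) *Assume Condition H, or Condition P with $r_n=n^{-1/2}$. Suppose that $\min_{j\in S}|\beta_{0j}|$ is bounded away from zero, $\ell_n\to0$, and $\ell_n/(r_n\sqrt{\log d})\to\infty$. Then, with probability tending to one, the estimator $\hat\beta_\lambda$ defined by (3.2) equals $\check\beta$ and has support $S$.*

When $r_n$ decays polynomially, the choice $\ell_n=1/\log n$ works without knowledge of $\alpha$.

### 3.3. The Lower Bound

Let $\mathcal P_n$ consist of all pairs $(\Lambda,\beta_0)$ as in Section 2.1 with $\beta_{0j}\ge1$ for $j\in S$.

**Theorem 3.** (*Minimax Lower Bound*) *Under Condition H, for every $\kappa>1$,*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal P_n}\ P\{|T(\tilde\beta,\hat\Sigma)-\beta_0|\ge r_n\}>0.$$
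*The infimum is over all measurable functions $T$, which may depend on $S$ and on the error law.*

Theorem 1 holds along every sequence in $\mathcal P_n$. Hence $r_n$ is the minimax rate for estimation from $(\tilde\beta,\hat\Sigma)$ with $S$ known, however close $\kappa$ is to one. In particular, no other penalty or tuning rule can improve it.

For $d=\lfloor n^a\rfloor$, we have $r_n\to0$ exactly when $\min(a,\alpha/2)>(2-2\alpha)/(2-\alpha)$. Otherwise $r_n$ is bounded away from zero. Theorems 1–3 therefore give the following.

**Corollary 1.** (*Consistency Threshold*) *Assume Condition H with $d=\lfloor n^a\rfloor$, $0<a<1$. A function of $(\tilde\beta,\hat\Sigma)$ that is uniformly consistent over $\mathcal P_n$ exists if and only if*
$$\alpha>3-\sqrt5\qquad\text{and}\qquad a>\frac{2-2\alpha}{2-\alpha}.$$
*In that case, LSA with (3.2) and $\ell_n=1/\log n$ selects $S$ consistently and attains the rate $r_n$.*

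### 3.4. Efficiency under Finite Variance

Under Condition P, the oracle has asymptotic covariance $\Lambda_{SS}^{-1}/n$. To describe the refit, take $\xi\sim N(0,1)$ independent of $e_1$, and put
$$f_*=\gamma e_1+\sqrt{\gamma(1-\gamma)}\,\xi,\qquad r_*=e_1-f_*.$$
Let $t_*>0$ solve $E\{r_*^2/(r_*^2+t_*)\}=\gamma$. Define
$$\chi=\frac{E(r_*^2+t_*)^{-1}}{E\{r_*^2(r_*^2+t_*)^{-2}\}},\qquad \psi=\frac{r_*^2f_*-\mu_1e_1-\mu_2f_*}{r_*^2+t_*},\qquad J=E\{r_*^2f_*(f_*-\psi)\},$$
where $\mu_1,\mu_2$ solve the linear equations $E(\psi e_1)=E(\psi f_*)=0$.

**Theorem 4.** (*Exact Efficiency*) *Under Condition P, $J>0$ and*
$$\sqrt n\,\Lambda_{SS}^{1/2}(\check\beta-\beta_0)_S\to_dN(0,vI_s),\qquad v=\frac{\gamma^3t_*^2(\gamma+\chi E\psi^2)}{(1-\gamma)^2J^2}.$$
*For each fixed $\gamma\in(0,1)$, $v\to0$ along any sequence of error laws that satisfy Condition P and converge weakly to the point mass at zero.*

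The gain over the oracle is therefore unbounded in the homoscedastic linear model, which is Wang and Leng's first example of the covariance assumption. This does not contradict their theorem, in which $d$ is fixed.

## 4. EXAMPLES

*Example 1 (Cauchy Contamination).* Wang and Leng (2007, Example 3) use Gaussian predictors with correlations $0.5^{|j-l|}$ and normal errors with 10% Cauchy contamination. After rescaling, these errors have $\alpha=1$. Let $d$ grow as in Condition H. Oracle least squares is then inconsistent, whereas the LSA refit has rate $\max(d^{-1/2},n^{-1/4})$. Table 1 lists other tail indices.

Table 1: Exponent of $n$ in the Estimation Error under Condition H with $d\ge n^{\alpha/2}$

| $\alpha$ | 1/2 | 4/5 | 1 | 3/2 |
|---|---|---|---|---|
| Oracle least squares | 1 | 1/4 | 0 | −1/3 |
| LSA refit and lower bound | 5/8 | −1/20 | −1/4 | −11/24 |

*Example 2 (Contaminated Normal Errors).* Standardize $(1-\epsilon)N(0,1)+\epsilon N(0,\epsilon^{-2})$ to have unit variance. All its moments are finite, and Theorem 4 gives $v\to0$ as $\epsilon\to0$.

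*Example 3 (Normal Errors).* Here $f_*$ and $r_*$ are independent. With $w_*=t_*/(r_*^2+t_*)$, we find $\psi=f_*\{1-w_*/(1-\gamma)\}$ and $J=\gamma^2t_*/(1-\gamma)$. Hence
$$v=1+\chi\operatorname{var}(w_*)/(1-\gamma)^2>1.$$
The protection against outliers thus has a price when there are none.

## 5. CONCLUDING REMARKS

We close with two remarks on scope. First, the lower bound concerns the pair $(\tilde\beta,\hat\Sigma)$ with $\Lambda$ unknown. It does not restrict an analyst who has the raw data and can fit a robust regression. We do not know the optimal rate when $X^\top X$ is also reported.

Second, the proofs use the rotational invariance of centered Gaussian predictors, and the model has no intercept. This is why the errors need not be symmetric. An intercept, non-Gaussian predictors, and infinite-variance errors with $d$ of order $n/\log n$ or larger are not covered.

## APPENDIX

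We use three standard facts; see Vershynin (2018) and Laurent and Massart (2000).

* **(F1)** With probability at least $1-2e^{-u^2/2}$, all singular values of an $m\times d$ standard Gaussian matrix, $m\ge d$, are within $\sqrt d+u$ of $\sqrt m$.
* **(F2)** If $z$ is standard Gaussian and $M\succeq0$, then $|z^\top Mz-\operatorname{tr}M|\le2\|M\|_F\sqrt u+2\|M\|u$ with probability at least $1-2e^{-u}$.
* **(F3)** A 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ is within $u/\sqrt d$ of its mean with probability at least $1-2e^{-cu^2}$, for an absolute constant $c>0$.

Applying (F2) on a $1/4$-net of the sphere gives, for an $n\times d$ standard Gaussian matrix $G$ and independent weights $b_i\ge0$,
$$\Big\|G^\top\operatorname{diag}(b)G-\Big(\sum b_i\Big)I\Big\|=O_p(\sqrt d\,|b|+d|b|_\infty).\tag{A.1}$$
In particular, $\|G^\top\operatorname{diag}(b)G\|=O_p(\sum b_i+d|b|_\infty)$.

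Let $(\delta_0,\Omega_0)$ be the values of $(\delta,\Omega)$ for the standard Gaussian design $X_0=X\Lambda^{-1/2}$ and the same errors. For any invertible $A$, the design $X_0A$ gives
$$(\delta,\Omega)=(A^{-1}\delta_0,\ A^\top\Omega_0A).\tag{A.2}$$
Put $\omega_0=\operatorname{tr}\Omega_0/d$ and $\tau_0=|\Omega_0\delta_0|/(\omega_0\sqrt d)$.

**Lemma 1.** *Suppose that $d\to\infty$ and $\|\Omega_0\|=O_p(\omega_0)$. Then*
$$\max_{j,l}|\Omega_{jl}/\omega_0-\Lambda_{jl}|=o_p(1),\qquad|\Omega\delta|_\infty=O_p(\omega_0\tau_0\sqrt{\log d}).$$
*Also, $\tau_0^{-1}\Lambda_{SS}^{1/2}(\check\beta-\beta_0)_S\to_dN(0,I_s)$, asymptotically independently of $(e,\tau_0)$.*

*Proof.* Replace $X_0$ by $X_0O$, where $O$ is an independent uniform orthogonal matrix. This changes neither the law of the data nor $(e,\omega_0,\tau_0)$. By (A.2), we now have $\Omega=\Lambda^{1/2}O^\top\Omega_0O\Lambda^{1/2}$. Polarization, (F3), and a union bound give the first claim, with error $O_p(\sqrt{\log d/d})$.

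Also, $\Omega\delta=\omega_0\tau_0\sqrt d\,\Lambda^{1/2}u$, where $u$ is a uniform unit vector independent of $(e,\omega_0,\tau_0)$. The other claims follow from (F3), (2.2), and the asymptotic normality of any $s$ orthonormal projections of $\sqrt d\,u$. ∎

### Proof of Theorem 1

Put $t_n=(n/k)^{2/\alpha}=\max\{(n/d)^{2/\alpha},n^{2/\alpha-1}\}$. From (3.1), $t\asymp_pt_n$ and $\theta\asymp_pp\asymp_pk/d$. Hence $\tau^2\asymp_pkt_n/n^2=r_n^2$. In case (a), $p\to_p1$ and $t\sim_p(C_\alpha n/d)^{2/\alpha}$. In case (b), $p\to_p0$ and $t\sim_p\sigma_n^2$, so that $\tau^2\sim_p(\alpha C_\alpha/2)\sigma_n^{2-\alpha}/n$. By Lemma 1, it therefore suffices to show that
$$\|\Omega_0\|=O_p(\omega_0),\qquad\tau_0\sim_p\tau,\qquad\omega_0\tau_0^2\sim_p\theta.\tag{A.3}$$
We may take $\Lambda=I$. Define
$$g=X^\top e,\qquad V_0=\sum_ie_i^2x_ix_i^\top+d\sigma_n^2I,\qquad V_i=V_0-e_i^2x_ix_i^\top,\qquad m_j=\operatorname{tr}V_0^{-j}.$$
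We first analyze $V_0$ and then compare it with $V$.

*Step 1 (Eigenvalues).* By Condition H, for each fixed $c>0$ the $\lceil cd\rceil$th largest $|e_i|$ is $\asymp_p(n/d)^{1/\alpha}$. Split the indices of the $4d$ largest errors into two equal groups. Deleting one observation leaves one group intact. Applying (F1) to both groups, and using the term $d\sigma_n^2I$, we get
$$\max_{0\le i\le n}\|V_i^{-1}\|=O_p\{1/(dt_n)\}.\tag{A.4}$$

Now delete the $\lfloor d/2\rfloor$ largest errors. Since $E(e_1^2;|e_1|\le u)=O(u^{2-\alpha})$, the remaining $e_i^2$ have maximum $O_p(t_n)$ and sum $O_p(dt_n)$. By (A.1), $V_0$ is a matrix of norm $O_p(dt_n)$ plus a matrix of rank at most $d/2$. Together with (A.4), this gives $m_j\asymp_pd(dt_n)^{-j}$ for $j=1,2$.

*Step 2 (Traces).* We use the leave-one-out method of random matrix theory (e.g., Silverstein and Bai, 1995). Interlacing gives $|\operatorname{tr}V_i^{-j}-m_j|\le\|V_i^{-1}\|^j$. Given $e$, the vector $x_i$ is independent of $V_i$. Since $d/\log n\to\infty$, (F2) and Step 1 show that $x_i^\top V_i^{-j}x_i\sim_pm_j$, uniformly in $i$. Also,
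$$V_0^{-1}x_i=V_i^{-1}x_i/(1+e_i^2x_i^\top V_i^{-1}x_i).$$
Put $\hat t=1/m_1\asymp_pt_n$ and $F(u)=\sum_ie_i^2/(e_i^2+u)$. It follows that
$$W:=\sum_ie_i^2x_i^\top V_0^{-1}x_i\sim_pF(\hat t),\qquad B:=\sum_ie_i^2x_i^\top V_0^{-2}x_i\sim_p-m_2\hat t^{\,2}F'(\hat t).$$

As $u\to\infty$,
$$E\frac{e_1^2}{e_1^2+u}=\int_0^\infty\frac{P(e_1^2>ux)}{(1+x)^2}\,dx=\{1+o(1)\}C_\alpha u^{-\alpha/2}.$$
Since $\operatorname{var}F(u)\le EF(u)$ and $k\to\infty$, we get $F(xt_n)/k\to_pC_\alpha x^{-\alpha/2}$ for each $x>0$. By convexity, the convergence is locally uniform and extends to the derivatives.

The definition of $V_0$ gives the exact identities
$$d=W+d\sigma_n^2m_1,\qquad m_1=B+d\sigma_n^2m_2.$$
The first says that $\hat t$ solves (3.1) up to $o_p(1)$, so $\hat t\sim_pt$. Thus $B\sim_pm_2td\,\alpha p/2$, while $d\sigma_n^2m_2=m_2td(1-p)$. Using the second identity, we conclude that
$$m_1\sim_p1/t,\qquad B\sim_p\theta/t\asymp_pk/(dt_n),\qquad W=O_p(k).\tag{A.5}$$

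*Step 3 (The score).* Condition on $e$ and on each $x_i$ up to its sign. This fixes $V_0$, and the signs are independent and uniform. The conditional mean of $g^\top V_0^{-1}g$ is $W$.

Next, $|V_0^{-1}g|^2$ is a quadratic form in the signs, with matrix $M=\operatorname{diag}(e)XV_0^{-2}X^\top\operatorname{diag}(e)$. Here $\operatorname{tr}M=B$ and $\|M\|\le\|V_0^{-1}\|$. The conditional mean is $B$, and the conditional variance is at most $2\operatorname{tr}M^2\le2\|V_0^{-1}\|B=O_p(B^2/k)$. Therefore
$$g^\top V_0^{-1}g=O_p(k),\qquad|V_0^{-1}g|^2\sim_pB.\tag{A.6}$$

*Step 4 (The residuals).* We claim that
$$\|V_0^{-1/2}VV_0^{-1/2}-I\|=o_p(1).\tag{A.7}$$
Note that $u^\top Vu=|\hat e\circ Xu|^2$. Call a vector depending on $u$ *negligible* if its squared norm is $o_p(1)\,u^\top V_0u$, uniformly in $u$.

Let $\Pi$ be the projection onto $e^\perp$, and put $\bar g=g/|g|$ and $c_n=|g|/n$. Since $|g|^2/|e|^2$ is $\chi^2_d$, we have $nc_n^2\sim_pd\sigma_n^2$. Decompose $\hat e=e-X\delta$ as
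$$\hat e=(1-\eta)e-c_nw-\zeta,\qquad w=\Pi X\bar g,\qquad\zeta=\Pi X(\delta-g/n),$$
where $\eta=e^\top X\delta/|e|^2=O_p(d/n)$. The vector $\eta\,e\circ Xu$ is negligible.

Since $\delta=(X^\top X)^{-1}g$, (F1) gives $|\zeta|=O_p(c_n\sqrt d)$. Multiplying $X$ on the left by an orthogonal matrix that fixes $e$ preserves its law and rotates $\zeta$. So the direction of $\zeta$ is uniform in $e^\perp$, and
$$|\zeta|_\infty=O_p(c_n\sqrt{d\log n/n})=o_p(c_n).$$
As $\|X\|^2=O_p(n)$ and $V_0\succeq d\sigma_n^2I$, the vector $\zeta\circ Xu$ is negligible.

To decouple $w$ from $X$, note that, given $e$, the vector $w$ is $N(0,\Pi)$ and independent of $(g,X-w\bar g^\top)$. Take a conditionally independent copy $w^\circ$ and set $X^\circ=X+(w^\circ-w)\bar g^\top$. Given $e$, the matrix $X^\circ$ is standard Gaussian and independent of $w$. Since $|w\circ(w-w^\circ)|^2=O_p(n)$, (A.6) gives
$$|c_nw\circ(X-X^\circ)u|^2=O_p(1/n)(g^\top u)^2\le O_p(k/n)\,u^\top V_0u.$$
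Consequently, up to a negligible vector,
$$\hat e\circ Xu=e\circ Xu-c_nw\circ X^\circ u.$$

We have $|w|^2\sim_pn$, $\sum w_i^4=O_p(n)$, and $d|w|_\infty^2=o_p(n)$. By (A.1), the squared norms of the two terms on the right add up to $\{1+o_p(1)\}u^\top V_0u$.

It remains to bound their inner product. Let $\mathcal I=\{i:|e_i|>L\}$, where $L^2=(n/d)^{1/\alpha-1/2}\to\infty$. Outside $\mathcal I$, the first term is negligible by (A.4), because $nL^2=o(dt_n)$. On $\mathcal I$, the second term is negligible by (A.1), because $\sum_{i\in\mathcal I}w_i^2=o_p(n)$. The Cauchy–Schwarz inequality on each part proves (A.7).

*Step 5 (Conclusion).* By (A.4)–(A.7), we have $\operatorname{tr}V^{-1}\sim_p1/t$, $\|V^{-1}\|=O_p\{1/(dt)\}$, and
$$|V^{-1}g-V_0^{-1}g|^2=o_p(1)\|V_0^{-1}\|\,g^\top V_0^{-1}g=o_p(B).$$
Finally, $\|X^\top X/n-I\|=o_p(1)$ and $\Omega_0\delta_0=X^\top XV^{-1}g$. Hence $\omega_0\sim_pn^2/(dt)$, $\|\Omega_0\|=O_p(\omega_0)$, and $|\Omega_0\delta_0|^2\sim_pn^2\theta/t$. This proves (A.3). ∎

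### Proof of Theorem 2

By (A.3), or by the proof of Theorem 4 below, Lemma 1 applies with $\tau_0\asymp_pr_n$. Put $\bar\Omega=d\,\Omega/\operatorname{tr}\Omega$. It differs from $\Omega/\omega_0$ by a scalar factor in $[1/\kappa,\kappa]$. Thus $|\bar\Omega\delta|_\infty=o_p(\ell_n)$.

We follow the usual LASSO argument (Bickel, Ritov, and Tsybakov, 2009). Let $h=\beta^*-\beta_0$. When $|\bar\Omega\delta|_\infty\le\ell_n/4$, the first-pass inequality $Q(\beta^*)\le Q(\beta_0)$ gives
$$0\le h^\top\bar\Omega h\le(\ell_n/2)(3|h_S|_1-|h_{S^c}|_1).$$
Hence $|h|_1\le4\sqrt s\,|h|$. The entrywise bound in Lemma 1 then yields $h^\top\bar\Omega h\ge\{\kappa^{-2}-o_p(1)\}|h|^2$, so $|h|=O_p(\ell_n)$. With probability tending to one, (3.2) therefore gives $\lambda_j=0$ on $S$ and $\lambda_j=\ell_n$ elsewhere.

The vector $\bar\Omega(\check\beta-\tilde\beta)=\bar\Omega(\check\beta-\beta_0)-\bar\Omega\delta$ vanishes on $S$, and its sup-norm is $o_p(\ell_n)$. So, with probability tending to one, $\check\beta$ satisfies the optimality conditions of the strictly convex second-pass problem. Its coordinates in $S$ are nonzero with probability tending to one, because $|\check\beta-\beta_0|=O_p(r_n)=o_p(1)$. ∎

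### Proof of Theorem 3

We place a prior on the parameters. We then construct a map that moves $\beta_{01}$, leaves $(\tilde\beta,\hat\Sigma)$ exactly unchanged, and distorts the prior only boundedly.

*Step 1 (The prior).* Let $X=X_0A$, where $A=I+G/\sqrt\nu$, the matrix $G$ is $d\times d$ standard Gaussian, and $\nu=Md$. By (F1), for a large constant $M=M(\kappa)$, the eigenvalues of $\Lambda=A^\top A$ lie in $[1/\kappa,\kappa]$ with probability tending to one. Let $\beta_{01}=b$ be uniform on $[1,1+nr_n]$, and let the other coefficients in $S$ equal one. Take $X_0,e,A,b$ independent. By (A.2), the output is equivalent to
$$(\beta_0+A^{-1}\delta_0,\ A^\top\Omega_0A).$$

*Step 2 (Two parameters with the same output).* Define $\langle u,u'\rangle=u^\top\Omega_0u'/\|\Omega_0\|$. Let $R_u=I-2u\langle u,\cdot\rangle/\langle u,u\rangle$ be the corresponding reflection. With $\iota_j$ the $j$th coordinate vector, put
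$$a=A\iota_1,\qquad h=\frac{\Omega_0\delta_0}{|\Omega_0\delta_0|},\qquad a_*=a-(h^\top a)h,\qquad R=R_{a_*}R_a,\qquad\Delta=\frac{\langle a,\delta_0\rangle}{\langle a,a\rangle}.$$
Then $R^\top\Omega_0R=\Omega_0$. Since $\langle a_*,\delta_0\rangle=0$, we also have $R^{-1}\delta_0=R_a\delta_0=\delta_0-2\Delta a$. Thus $(RA)^{-1}\delta_0=A^{-1}\delta_0-2\Delta\iota_1$, and
$$(A,b)\ \text{ and }\ (RA,\,b+2\Delta)\ \text{ give the same output.}\tag{A.8}$$

For a constant $C$, let $\mathcal E$ be the event that
$$r_n\le|\Delta|\le Cr_n,\qquad|a|\le2,\qquad\langle a,a\rangle\ge1/C,$$
$$|h^\top a|+|h^\top\iota_1|+|\langle h,a\rangle|/\langle h,h\rangle^{1/2}\le C/\sqrt d.$$
This event depends only on $(X_0,e,a)$. Note that $|a|^2\to_p1+1/M$. Apply the rotation argument of Lemma 1 conditionally on $a$, and use (A.3). It gives $a^\top\Omega_0a\sim_p\omega_0|a|^2$, so that $\langle a,a\rangle\asymp_p1$ and $\Delta\sim_p\tau_0\sqrt d\,h^\top a/|a|^2$.

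Here $h$ is a uniform unit vector independent of $(a,\tau_0)$, and $\tau_0\asymp_pr_n$. The vector $\Omega_0h/\|\Omega_0\|$ also has a uniform direction, and its length is at most $\langle h,h\rangle^{1/2}$. Therefore $\liminf P(\mathcal E)>0$ when $C$ is large. All bounds in the next step are uniform on $\mathcal E$.

*Step 3 (Distortion of the prior).* Consider the first column, $a$. Since $\langle a_*,h\rangle=O(d^{-1/2})$, we have $\langle a_*,a\rangle/\langle a_*,a_*\rangle=1+O(1/d)$. Hence, with a remainder measured in Euclidean norm,
$$Ra=-R_{a_*}a=a-2(h^\top a)h+O(1/d).$$
It follows that
$$|Ra-\iota_1|^2-|a-\iota_1|^2=4(h^\top a)(h^\top\iota_1)+O(1/d)=O(1/d).$$
So the $N(\iota_1,I/\nu)$ densities at $a$ and at $Ra$ agree up to a bounded factor.

The matrix $R$ depends on $a$, so we also need the Jacobian of $a\mapsto Ra$. In the geometry of $\langle\cdot,\cdot\rangle$, write
$$a=\varrho(z\cos\phi+\bar h\sin\phi),\qquad\bar h=h/\langle h,h\rangle^{1/2},$$
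where $\varrho>0$, $|\phi|<\pi/2$, and $z$ is a unit vector orthogonal to $\bar h$. The vector $a_*$ has the same $z$. Its angle $\phi_*$ is determined by $\langle a_*,\delta_0\rangle=0$, and so depends on $a$ only through $z$. On $\mathcal E$, both angles are $O(d^{-1/2})$, and the map $a\mapsto Ra$ is
$$(\varrho,z,\phi)\mapsto(\varrho,\ z,\ 2\phi_*(z)-\phi).$$
This map is injective. The volume element is proportional to $\varrho^{d-1}\cos^{d-2}\phi$, so the Jacobian is bounded away from zero. Hence there is a constant $C'$ such that, for every function $\varphi\ge0$,
$$E\{1_{\mathcal E}\,\varphi(X_0,e,Ra)\}\le C'E\varphi(X_0,e,a).\tag{A.9}$$

Now fix $(X_0,e,a)$ in $\mathcal E$. The matrix $R-I=(R_{a_*}-R_a)R_a$ has rank at most two and norm $O(d^{-1/2})$. Since $\det R=1$, expanding $\log\det(R^\top R)=0$ gives $\operatorname{tr}(R^\top R)-d=O(1/d)$. The Kullback–Leibler divergence of the law of the last $d-1$ columns of $RA$ from that of the same columns of $A$ is therefore
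$$\frac\nu2\sum_{j\ge2}|(R-I)\iota_j|^2+\frac{d-1}2\{\operatorname{tr}(R^\top R)-d\}=O(1).\tag{A.10}$$
Lastly, the laws of $b$ and $b+2\Delta$ are within $O(1/n)$ in total variation.

*Step 4 (Conclusion).* Suppose the theorem fails. Then, along a subsequence, some $T$ has worst-case failure probability tending to zero. Let $\mathcal A$ be the set of $(X_0,e,A,b)$ for which either the parameters lie outside $\mathcal P_n$ or $|T_1-b|\ge r_n$. Then $P(\mathcal A)\to0$.

Let $\varphi(X_0,e,a)$ be the conditional probability of $\mathcal A$ given these three variables. By (A.9), $1_{\mathcal E}\,\varphi(X_0,e,Ra)\to_p0$. For any two laws and any event $\mathcal B$, the data processing inequality gives
$$P_1(\mathcal B)\le\frac{\mathrm{KL}(P_1\|P_0)+\log2}{\log\{1/P_0(\mathcal B)\}}.$$
Apply this conditionally on $(X_0,e,a)$ to the section of $\mathcal A$ at $(X_0,e,Ra)$. With (A.10) and the total variation bound, it yields
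$$P\{\mathcal E,\ (X_0,e,RA,b+2\Delta)\in\mathcal A\}\to0.$$
On $\mathcal E$, however, the two points in (A.8) give the same $T$, while their first coefficients differ by at least $2r_n$. One of them must lie in $\mathcal A$. Hence $P(\mathcal E)\to0$, a contradiction. ∎

### Proof of Theorem 4

By Lemma 1, it suffices for the limit law to take $\Lambda=I$ and show that $\|\Omega_0\|=O_p(\omega_0)$ and $n\tau_0^2\to_pv$.

*Step 1 (Reduction to a random subspace).* Let $f=e-\hat e$ and $D=\operatorname{diag}(\hat e_i^2)$. For a subspace $\mathcal U$ with basis matrix $H$, define $K_{\mathcal U}=H(H^\top DH)^{-1}H^\top$. This does not depend on the basis. Let $K$ correspond to the column space $\mathcal X$ of $X$. Then $\Omega_0=X^\top KX$ and $\Omega_0\delta_0=X^\top Kf$.

Given $(e,\mathcal X)$, the matrix $XX^\top$ acts on $\mathcal X$ as a standard Wishart matrix with $n$ degrees of freedom. Consequently,
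$$\operatorname{tr}\Omega_0\sim_pn\operatorname{tr}K,\qquad\|\Omega_0\|=O_p(n\|K\|),\qquad n\tau_0^2\sim_p\frac{d\,|Kf|^2}{(\operatorname{tr}K)^2}.\tag{A.11}$$

Since $\mathcal X$ is a uniform subspace, $f=\eta e+\sqrt{\eta(1-\eta)}\,|e|u$, where $\eta\to_p\gamma$ and $u$ is a uniform unit vector in $e^\perp$. So the empirical law of the pairs $(e_i,f_i)$ converges in probability to the law of $(e_1,f_*)$, together with its moments up to order six.

Given $(e,f)$, we have $\mathcal X=\operatorname{span}(f)\oplus\mathcal V$, where $\mathcal V$ is a uniform $(d-1)$-dimensional subspace of $\{e,f\}^\perp$. We may realize it as $\mathcal V=\mathcal G\cap\{e,f\}^\perp$, where $\mathcal G$ is the column space of an independent $n\times(d+1)$ standard Gaussian matrix $G$.

*Step 2 (Limits for $K_{\mathcal G}$).* Let $G_i$ be the $i$th row of $G$, let $N=G^\top DG$, and put $N_i=N-D_{ii}G_iG_i^\top$. Choose $c>0$ with $P(r_*^2>c)>\gamma$. Applying (F1) to the rows with $D_{ii}>c$, with a union bound over the deleted row, gives $\max_i\|N_i^{-1}\|=O_p(1/n)$. In particular, $\|K_{\mathcal G}\|=O_p(1)$.

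By (F2) and interlacing, $q_i=G_i^\top N_i^{-1}G_i=\operatorname{tr}N^{-1}+o_p(1)$ uniformly in $i$. Now $(K_{\mathcal G})_{ii}=q_i/(1+D_{ii}q_i)$ and $\operatorname{tr}(DK_{\mathcal G})=d+1$. It follows that $q_i\to_p1/t_*$ uniformly, and that
$$n^{-1}\operatorname{tr}K_{\mathcal G}\to_pE(r_*^2+t_*)^{-1}=(1-\gamma)/t_*.$$

Similarly,
$$(K_{\mathcal G}^2)_{ii}=\frac{q_i^2+G_i^\top N_i^{-1}\big(\sum_{l\ne i}G_lG_l^\top\big)N_i^{-1}G_i}{(1+D_{ii}q_i)^2}.$$
The matrix in this quadratic form is independent of $G_i$ and has norm $O_p(1/n)$. It differs from $N^{-1}G^\top GN^{-1}$ by a matrix of bounded rank. By (F2), $(K_{\mathcal G}^2)_{ii}=\{\chi_n+o_p(1)\}/(D_{ii}+t_*)^2$ uniformly, for a common $\chi_n=O_p(1)$. Taking traces in $K_{\mathcal G}DK_{\mathcal G}=K_{\mathcal G}$ shows that $\chi_n\to_p\chi$.

Let $u,w$ be vectors whose entries are fixed polynomials of degree at most three in $(e_i,f_i)$. Let $u_*,w_*$ be the same polynomials in $(e_1,f_*)$. Over the random signs of the rows of $G$, the off-diagonal part of $u^\top K_{\mathcal G}^jw$, $j=1,2$, has mean zero. Its variance is at most $2|u|^2|w|_\infty^2\|K_{\mathcal G}\|^{2j}=o_p(n^2)$. Therefore
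$$\frac{u^\top K_{\mathcal G}w}n\to_pE\frac{u_*w_*}{r_*^2+t_*},\qquad\frac{u^\top K_{\mathcal G}^2w}n\to_p\chi E\frac{u_*w_*}{(r_*^2+t_*)^2}.\tag{A.12}$$

*Step 3 (From $K_{\mathcal G}$ to $K$).* With $Y=(e,f)$,
$$K_{\mathcal V}=K_{\mathcal G}-K_{\mathcal G}Y(Y^\top K_{\mathcal G}Y)^{-1}Y^\top K_{\mathcal G}.$$
The vector $z=f-K_{\mathcal V}Df$ lies in $\mathcal X$ and is $D$-orthogonal to $\mathcal V$. Since $f\perp\mathcal V$,
$$K=K_{\mathcal V}+\frac{zz^\top}{z^\top Dz},\qquad Kf=\frac{|f|^2}{z^\top Dz}\,z.$$
By (A.12), $K_{\mathcal V}Df=K_{\mathcal G}(Df-Y\hat\mu)$ with $\hat\mu\to_p(\mu_1,\mu_2)^\top$. Another application of (A.12) gives
$$|z|^2/n\to_p\gamma+\chi E\psi^2,\qquad z^\top Dz/n=f^\top Dz/n\to_pJ.$$

The orthogonality conditions on $\psi$ imply $E\{(r_*^2+t_*)\psi^2\}=E(r_*^2f_*\psi)$. Hence
$$J=E\{r_*^2(f_*-\psi)^2\}+t_*E\psi^2>0.\tag{A.13}$$
It follows that $\|K\|=O_p(1)$, $\operatorname{tr}K=\operatorname{tr}K_{\mathcal G}+O_p(1)$, and $|Kf|^2/n\to_p\gamma^2(\gamma+\chi E\psi^2)/J^2$. Substitution in (A.11) proves the limit law.

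*Step 4 (Unbounded gain).* Let the error law converge weakly to the point mass at zero. Then $r_*\to_dN\{0,\gamma(1-\gamma)\}$, so $t_*$ and $\chi$ have finite positive limits. The ratio $e_1^2/(r_*^2+t_*)$ tends to zero in probability and is bounded by a constant times $1+\xi^2$. Its mean therefore tends to zero.

By the Cauchy–Schwarz inequality and (A.13),
$$\gamma^2=[E\{(f_*-\psi)e_1\}]^2\le(J+t_*\gamma)\,E\frac{e_1^2}{r_*^2+t_*}.$$
Thus $J\to\infty$. Since $E\psi^2\le J/t_*$ by (A.13), we obtain $v=O(1/J)\to0$. ∎
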